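# MINIMAX AND EFFICIENT ENTROPY ESTIMATION ON AN UNKNOWN MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

High dimensional measurements are often modeled as a sample from a low dimensional manifold, and their entropy is a common criterion in data fusion. We consider $n$ noiseless observations from a $C^s$ density, bounded away from zero, on an unknown closed $d$-dimensional $C^{1+\alpha}$ submanifold of $\mathbb R^D$, with $0<s\le 1+\alpha$. Given the smoothness indices and regularity bounds, we construct an entropy estimator whose root mean squared error is at most of order
$$n^{-1/2}+n^{-\frac{4s}{4s+d}}+n^{-\frac{4\alpha(d+2\alpha)}{d(d+4\alpha)}},$$
up to a logarithmic factor in the last term. We prove a matching minimax lower bound, again up to logarithms in the last term, when $D\ge 2d+1$ and the model contains the $d$-torus with sufficiently large regularity bounds. If $s>d/4$ and $\alpha>(\sqrt5-1)d/8$, the estimator is efficient, and for nonuniform densities it gives asymptotically exact confidence intervals for the true entropy. Under the conditions of the lower bound, neither threshold can be reduced.

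***Index Terms***— entropy estimation, unknown manifold, minimax rate, efficiency, central limit theorem, confidence intervals

## 1. INTRODUCTION

Decisions based on an estimated entropy require a bound on the estimation error. When the data lie on an unknown manifold, this error has two sources. The density is unknown, and so is the volume measure with respect to which it is defined. Small wrinkles between the sample points add volume, and hence entropy, while changing the sample very little.

Sricharan, Raich and Hero [1] state a bias expansion, a variance expansion and a central limit theorem (CLT) for a $k$-nearest neighbor ($k$-NN) entropy estimator. They assume a $C^\infty$ manifold and a density with $d$ derivatives. The leading bias term has order $(k/n)^{2/d}$, which is not $o(n^{-1/2})$ once $d\ge4$. Their CLT is centered at the mean of the estimator.

This paper determines the optimal error exponent as a function of the smoothness of both the density and the manifold. For a corrected plug-in estimator, we obtain a CLT centered at the true entropy, with the efficient variance. It holds for densities with $s>d/4$ derivatives on $C^{1+\alpha}$ manifolds with $\alpha>(\sqrt5-1)d/8$ and $s\le1+\alpha$.

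Section 2 describes the model. Section 3 reviews earlier work, defines the estimator and states the results. Section 4 treats unknown intrinsic dimension, and Section 5 concludes. The proofs of the main theorems are in the appendices.

## 2. ESTIMATION TASK

### 2.1. Data model

Fix a finite list $\mathcal N$ of smooth, connected, compact $d$-dimensional Riemannian manifolds without boundary, each with a finite atlas. We write $C^\beta$ for the Hölder space with $\lceil\beta\rceil-1$ derivatives, the last of them Hölder of order $\beta-\lceil\beta\rceil+1$.

Let $\alpha>0$, $0<s\le1+\alpha$ and $L>1$. The class $\mathcal P$ consists of the laws $P=f\,\mathrm{vol}_{\mathcal M}$, where $\mathcal M=\Phi(N)\subset\mathbb R^D$ for some $N\in\mathcal N$ and
$$\|\Phi\|_{C^{1+\alpha}}\le L,\qquad |\Phi(x)-\Phi(y)|\ge \frac{\mathrm{dist}(x,y)}{L},\qquad \frac1L\le f\le L,\qquad \|f\circ\Phi\|_{C^s}\le L .$$
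The range $s\le 1+\alpha$ is the one in which $C^s$ smoothness does not depend on the parametrization. We observe independent points $\mathbf X_1,\dots,\mathbf X_n$ with law $P$. None of $N$, $\Phi$ and $f$ is known.

This model covers the usual description by local graphs. Consider all connected closed submanifolds of a fixed ball that are, at a fixed scale, graphs over their tangent planes with a fixed $C^{1+\alpha}$ bound. This family is $C^1$-compact by the Arzelà–Ascoli theorem. Each member is a normal graph over a nearby smooth submanifold, and so are all members $C^1$-close to it. A finite subcover supplies $\mathcal N$, and the inverse function theorem supplies the bounds on $\Phi$.

### 2.2. Performance criteria

Define
$$H(P)=-\int f\log f\,d\mathrm{vol}_{\mathcal M},\qquad V(P)=\mathbb V[\log f(\mathbf X_1)],\qquad \mathbf H^*=-\frac1n\sum_{i=1}^n\log f(\mathbf X_i).$$
The efficient influence function for a known support is $-\log f-H(P)$ [5, 6]. We therefore call an estimator *efficient* if its $L^2$ distance from the oracle $\mathbf H^*$ is $o(n^{-1/2})$. The minimax risk is
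$$\mathcal R_n=\inf_{\tilde{\mathbf H}}\ \sup_{P\in\mathcal P}\ \big(\mathbb E[(\tilde{\mathbf H}-H(P))^2]\big)^{1/2}.$$

## 3. ENTROPY ESTIMATION

On unknown manifolds, the closest results are those of [1, 2] and of Penrose and Yukich [3]. Theorem 2.4 of [3] gives consistency, variance asymptotics and a CLT for a nearest neighbor estimator on $C^1$ manifolds. That CLT is also centered at the mean of the estimator.

More is known when the reference measure is given. Sricharan, Wei and Hero [4] reach the parametric rate by weighting estimators. Berrett, Samworth and Yuan [5] prove efficiency of a weighted $k$-NN estimator on $\mathbb R^d$ for $s>d/2$, allowing unbounded support. For densities bounded below on a known support, Laurent [6] obtains efficiency for $s>d/4$. The rate $n^{-4s/(4s+d)}$ below this threshold goes back to Birgé and Massart [7] and Kerkyacharian and Picard [8]. Densities that may vanish lead to different rates [9]. On an unknown manifold, minimax results are available for tangent spaces and curvature [10], density values [11] and Wasserstein loss [12].

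We improve on this work by bounding the entire error when the volume measure is unknown, and by identifying the additional term that this causes. Several tools are borrowed. The cubic expansion about a pilot density follows [6, 7, 8]. Pairs closer than the typical sample spacing are used for regression variance estimation in [13, 14, 15]. Lemma A.3 is a multilinear form of the doubling of smoothness under integration used in [16], and its proof uses twicing kernels [17].

Section 3.1 fixes notation, Section 3.2 defines the estimator, and Section 3.3 states the theorems.

### 3.1. Preliminaries

**Notation.** The symbols $\mathbb E$, $\mathbb V$ and $\mathbb B$ denote expectation, variance and bias. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\mathcal N,D,s,\alpha,L)$, and $n$ is assumed large.

For $0<\rho\le1$, let $\|u\|_{\beta,\rho}$ be the $C^\beta$ norm of $u(\rho\,\cdot)$, computed in charts. These norms obey the usual product and composition estimates uniformly in $\rho$. Up to constants they increase with $\beta$ and $\rho$, and
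$$\rho^\beta\|u\|_{C^\beta}\lesssim\|u\|_{\beta,\rho}\lesssim\|u\|_\infty+\rho^\beta\|u\|_{C^\beta}.\tag{1}$$

Let $K$ be a smooth even kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,2\lceil\alpha\rceil+2$. Let $(\chi_a)$ be a smooth partition of unity subordinate to the atlas. In chart $a$ put $S^a_tu(x)=\int K(z)u(x+tz)\,dz$, and let $S_t=\sum_a\chi_aS_t^a$. For small $t$, the operators $S_t$ are uniformly bounded in all the norms above. For $\beta\le1+\alpha$,
$$\|u-S_tu\|_\infty\lesssim t^\beta\|u\|_{C^\beta},\qquad \|\partial^kS_tu\|_\infty\lesssim t^{-(k-\beta)_+}\|u\|_{C^\beta}.\tag{2}$$

### 3.2. Corrected plug-in estimator

If $\alpha>s$, replace $\alpha$ by $s$ throughout the construction. Thus $\alpha\le s\le1+\alpha$. For a sufficiently large constant $A$, set
$$\ell=\Big(\frac{A\log n}{n}\Big)^{1/d},\qquad b=\Big(\frac{\log n}{n}\Big)^{1/(2s+d)},$$
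$$h_1=n^{-2/(4s+d)},\qquad h_2=(\ell^{2\alpha}/n)^{2/(4\alpha+d)},\qquad t_j=(h_jn^{-1/d})^{1/2}.$$
Split the sample into three parts whose sizes differ by at most one.

**Pilot manifold.** Call a smooth map $\Psi:N\to\mathbb R^D$, $N\in\mathcal N$, *admissible* if
$$|\Psi(x)-\Psi(y)|\ge\frac{\mathrm{dist}(x,y)}{2L},\qquad\|\Psi\|_{C^{1+\alpha}}\le A,\qquad\|\partial^k\Psi\|_\infty\le A\ell^{-(k-1-\alpha)_+}\quad(k\le\lceil\alpha\rceil+5).$$
It *fits* if every point of the first part is at distance less than $A\ell^{1+\alpha}$ from $\Psi(N)$, and every point of $\Psi(N)$ is at distance less than $2\ell$ from the first part. Choose the first fitting map in a fixed countable dense set of admissible maps, and put $\hat{\mathcal M}=\Psi(N)$.

Write each remaining observation as $\mathbf X_i=\Psi(x_i)+e_i$, where $\Psi(x_i)$ is its nearest point on $\hat{\mathcal M}$. Let $\Pi(x)$ be the projector onto the normal space at $\Psi(x)$. For a normal vector $e$ at that point, define
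$$G=(\langle\partial_j\Psi,\partial_k\Psi\rangle)_{jk},\qquad B=(\langle e,\partial_{jk}\Psi\rangle)_{jk},$$
$$\Gamma=(G-B)G^{-1}(G-B),\qquad J_0=\det(I-G^{-1}B).$$
At $x_i$ we use $e=e_i$, so these quantities are observed. The entries of $\Gamma^{-1}$ are written $\Gamma^{jk}$.

Let $\mu$ be the volume measure of $\hat{\mathcal M}$ pulled back to $N$. In chart $a$ it has density $m_a=\sqrt{\det G}$. For a measure $\nu$, put
$$S_t^a\nu(x)=\int t^{-d}K\Big(\frac{y-x}{t}\Big)\frac{d\nu(y)}{m_a(y)},$$
so that $S^a_t(u\mu)=S^a_tu$.

**Pilot density.** Let $q$ be $S_b$ applied to the empirical measure of the $x_i$ in the second part.

**Corrections.** For $i$ in the third part, let $\nu_i$ be the unit mass at $x_i$ minus $q\mu$. Two kernels correct the density:
$$\phi_2=\int\frac{S_{h_1}\nu_1}{2q}\big(2\,d\nu_2-S_{h_1}\nu_2\,d\mu\big),\qquad
\phi_3=\int\frac{S_{t_1}\nu_1\,S_{t_1}\nu_2}{6q^2}\big(3\,d\nu_3-2S_{t_1}\nu_3\,d\mu\big).$$
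Two more correct the volume:
$$\psi_2=\sum_a\frac{\Delta^a_{h_2}}{q(x_1)},\qquad\psi_3=\sum_a\frac{\Delta^a_{t_2}\;S^a_{t_2}\nu_3(x_1)}{q(x_1)^2},$$
where
$$\Delta^a_t=\chi_a(x_1)\frac{|\Pi(x_1)(e_2-e_1)|^2}{4\,m_a(x_2)\,t^{d+2}}\sum_{j,k}\Gamma^{jk}(x_1)\,(\partial_{jk}K)\Big(\frac{x_2-x_1}{t}\Big).$$
Let $\mathbb U$ average a kernel over ordered tuples of distinct points in the third part. Form
$$\mathbb U\big[\log J_0(x_1)-\log q(x_1)\big]-1+\int q\,d\mu-\mathbb U\phi_2+\mathbb U\phi_3+\mathbb U\psi_2-\mathbb U\psi_3,\tag{3}$$
and truncate it to $[-\log L,\log L]$. Use the value zero if any step is undefined.

Rotate the roles of the three parts. The estimator $\hat{\mathbf H}$ is the average of the three results, each weighted by the size of its third part. Let $\hat{\mathbf V}$ be the empirical variance of the $n$ values $\log J_0(x_i)-\log q(x_i)$ so obtained, or one if they are undefined.

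### 3.3. Main results and consequences

Put
$$\gamma=\frac{4\alpha(d+2\alpha)}{d(d+4\alpha)},\qquad \varepsilon_1=n^{-4s/(4s+d)},\qquad\varepsilon_2=n^{-\gamma}(\log n)^{\frac{8\alpha^2}{d(d+4\alpha)}}.$$
The inequality $\gamma>1/2$ is equivalent to $16\alpha^2+4\alpha d>d^2$, that is, to
$$\alpha>\alpha_*:=\frac{\sqrt5-1}{8}\,d .$$

#### 3.3.1. Bias and variance

**Theorem 3.1.** *Let $\alpha>0$ and $0<s\le1+\alpha$. There is $c>0$ such that, with $\varepsilon=\varepsilon_1+\varepsilon_2+n^{-1/2-c}$,*
$$\sup_{P\in\mathcal P}\mathbb E[(\hat{\mathbf H}-\mathbf H^*)^2]\lesssim\varepsilon^2 .$$
*Consequently, uniformly over $\mathcal P$,*
$$|\mathbb B(\hat{\mathbf H})|\lesssim\varepsilon,\qquad\mathbb V(\hat{\mathbf H})=\frac{V(P)}n+O\Big(\frac{\varepsilon}{\sqrt n}+\varepsilon^2\Big),$$
*and $\mathcal R_n\lesssim n^{-1/2}+\varepsilon_1+\varepsilon_2$.*

#### 3.3.2. Central limit theorem

**Theorem 3.2.** *Let $d/4<s\le1+\alpha$ and $\alpha>\alpha_*$. Then $\hat{\mathbf H}$ is efficient, uniformly over $\mathcal P$. For every $v>0$,*
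$$\sup_{P\in\mathcal P:\,V(P)\ge v}\ \sup_{z\in\mathbb R}\left|\Pr\Big(\frac{\sqrt n\,(\hat{\mathbf H}-H(P))}{\hat{\mathbf V}^{1/2}}\le z\Big)-\Pr(\mathbf Z\le z)\right|\to0,$$
*where $\mathbf Z$ is standard normal.*

#### 3.3.3. Lower bound

**Theorem 3.3.** *Let $\alpha>0$ and $0<s\le1+\alpha$. Suppose that $\mathcal N$ contains the $d$-torus, $D\ge2d+1$, and $L$ is sufficiently large. Then*
$$\mathcal R_n\gtrsim n^{-1/2}+n^{-4s/(4s+d)}+n^{-\gamma}(\log n)^{-4-2\alpha}.$$

#### 3.3.4. Consequences

Under the conditions of Theorem 3.3, the two bounds have the following consequences.

1. If $\gamma>\min\{1/2,\,4s/(4s+d)\}$, then $\mathcal R_n\asymp n^{-1/2}+n^{-4s/(4s+d)}$ with no logarithmic loss. This is the classical rate for a known support. The condition holds whenever $s\le\alpha$.
2. If $\gamma<\min\{1/2,\,4s/(4s+d)\}$, the unknown geometry determines the rate, which is $n^{-\gamma}$ up to logarithms.
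3. Root-$n$ estimation is possible if $s\ge d/4$ and $\alpha>\alpha_*$. It is impossible if $s<d/4$ or $\alpha<\alpha_*$.

For example, take $\alpha=1$ and $s=2$. The estimator is efficient for $d\le6$. For $d=7$ the optimal exponent is $36/77<1/2$, although $s>d/4$ still holds.

## 4. DIMENSION ESTIMATION

The dimension need not be supplied. Refined dimension estimators are studied in [1, 3], but a single count suffices here. Allow $\mathcal N$ to contain manifolds of different dimensions. Put $\rho=n^{-1/(2D)}$, let $\mathbf C$ be the number of sample points within distance $\rho$ of $\mathbf X_1$, and let $\hat{\mathbf d}$ be the integer nearest to $\log(\mathbf C/n)/\log\rho$.

**Proposition 4.1.** *For some $c>0$, $\Pr(\hat{\mathbf d}\ne d)\le2e^{-c\sqrt n}$ uniformly over the model. Theorems 3.1 and 3.2 remain true, for each $d$, when the estimator is computed with $\hat{\mathbf d}$.*

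*Proof.* The ball has probability $\asymp\rho^d\ge n^{-1/2}$. By Chernoff's inequality, $\log(\mathbf C/n)=d\log\rho+O(1)$ outside an event of the stated probability, and then $\hat{\mathbf d}=d$. The entropy estimators are bounded, so the exceptional event is negligible. ∎

## 5. CONCLUSION

For Hölder densities bounded away from zero on an unknown closed manifold, we bounded the bias and variance of a corrected plug-in entropy estimator. Above the thresholds $s=d/4$ and $\alpha=\alpha_*$, we proved efficiency and a CLT centered at the true entropy. Under the conditions of Theorem 3.3, the error exponent is optimal for all $0<s\le1+\alpha$.

The logarithmic factor in the geometric term is not determined, so root-$n$ estimability at $\alpha=\alpha_*$ remains open. The estimator uses $(\mathcal N,s,\alpha,L)$. Its pilot manifold is selected by a search for which we claim no computational bound.

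## APPENDIX A. PROOFS OF THEOREMS 3.1 AND 3.2

When $\alpha=s$ we have $\varepsilon_2=o(\varepsilon_1)$. Replacing a larger $\alpha$ by $s$ therefore costs nothing, and we assume $\alpha\le s\le1+\alpha$.

### A.1. The pilots

**Lemma A.1.** *With probability $1-O(n^{-2})$, the pilot $\Psi$ exists and nearest point projection is a bijection from $\mathcal M$ to $\hat{\mathcal M}$. Its inverse is $\Psi(x)\mapsto\Psi(x)+e(x)$, where $e$ is a normal field with*
$$\|e\|_{1+\alpha,\ell}\lesssim\ell^{1+\alpha}.$$

*Proof.* Balls of radius $\ell/2$ centered on $\mathcal M$ have probability $\gtrsim\ell^d$. For large $A$, a union bound shows that the first part is an $\ell$-net of $\mathcal M$ with the stated probability. We work on this event.

By (1) and (2), $S_\ell\Phi$ is admissible and fits. Its lower Lipschitz bound follows from $\|S_\ell\Phi-\Phi\|_{C^1}\lesssim\ell^\alpha$. Fitting is an open condition, so $\Psi$ exists.

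In balls of a fixed radius, both manifolds are graphs over their tangent planes with bounded $C^{1+\alpha}$ norms. Their Hausdorff distance is at most $2\ell$. Comparing them at scale $\sqrt\ell$ shows that their tangent planes at points within $2\ell$ make an angle $o(1)$. Near any $z\in\hat{\mathcal M}$, they are therefore graphs of uniformly $C^{1+\alpha}$ functions $g$ and $\hat g$ over $T_z\hat{\mathcal M}$. The fit gives $|g-\hat g|\lesssim\ell^{1+\alpha}$ on an $\ell$-net.

On a ball of radius $C\ell$, approximate $g-\hat g$ by its Taylor polynomial of degree $\lceil\alpha\rceil$. The error is $O(\ell^{1+\alpha})$. For a large fixed $C$, Markov's polynomial inequality bounds the supremum of this polynomial by twice its maximum on the net points in the ball. Hence $\|g-\hat g\|_{1+\alpha,\ell}\lesssim\ell^{1+\alpha}$ there.

Now dilate by $1/\ell$. The pilot graph has bounded derivatives up to order $\lceil\alpha\rceil+5$, and the vertical difference $w$ of the graphs has $C^{1+\alpha}$ norm $O(\ell^\alpha)$. Normal coordinates about the pilot exist in a tube of fixed radius. The change from (base point, vertical displacement) to normal coordinates has bounded derivatives up to order $\lceil\alpha\rceil+4$ and fixes every $(y,0)$. It therefore sends $(y,w(y))$ to $(y+w_1(y),w_2(y))$, with $\|w_1\|_{C^{1+\alpha}}+\|w_2\|_{C^{1+\alpha}}\lesssim\ell^\alpha$.

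Inverting $y\mapsto y+w_1(y)$ and undoing the dilation gives the bound on $e$. Every preimage of $z$ lies in this neighborhood, so there is exactly one. ∎

Condition on the first part and on this event. Let $J$ be the Jacobian of $\Psi+e$ from $\mu$ to $\mathrm{vol}_{\mathcal M}$. The $x_i$ have density $p=\big(f\circ(\Psi+e)\big)J$ with respect to $\mu$, and
$$H(P)=-\int p\log p\,d\mu+\int p\log J\,d\mu.\tag{4}$$

Differentiating $\langle e,\partial_k\Psi\rangle=0$ gives $\langle\partial_je,\partial_k\Psi\rangle=-B_{jk}$. The Gram matrix of $\Psi+e$ is thus $\Gamma+E$, where $E_{jk}=\langle\Pi\partial_je,\Pi\partial_ke\rangle$. Hence $J=J_0J_1$ with $J_1=\det(I+\Gamma^{-1}E)^{1/2}$.

Admissibility and Lemma A.1 give
$$\|\partial\Psi\|_{1+\alpha,\ell}\lesssim1,\qquad\|\partial^2\Psi\|_{1+\alpha,\ell}\lesssim\ell^{-(1-\alpha)_+},\qquad\|\partial e\|_{\alpha,\ell}\lesssim\ell^\alpha.$$
It follows that $m_a$, $\Pi$ and $\Gamma^{-1}$ are bounded in $\|\cdot\|_{\alpha,\ell}$, and that
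$$\|J_0-1\|_{1+\alpha,\ell}\lesssim\ell^{\min(1+\alpha,2\alpha)},\qquad\|J_1-1\|_{\alpha,\ell}\lesssim\ell^{2\alpha},\tag{5}$$
$$\log J_1=Q+O(\ell^{4\alpha}),\qquad Q:=\tfrac12\sum_{j,k}\Gamma^{jk}E_{jk}=O(\ell^{2\alpha}).\tag{6}$$
The functions $J_0$ and $Q$ do not depend on the chart.

**Lemma A.2.** *Put $r=p-q$ and $\delta=b^s+\ell^{2\alpha}$. With conditional probability $1-O(n^{-2})$, we have $p\asymp q\asymp1$ and, for all small $t$,*
$$\|p\|_{\alpha,\ell}+\|1/q\|_{\alpha,\ell}\lesssim1,\qquad\|r\|_{\alpha,\ell}\lesssim\delta,\qquad\|r-S_tr\|_\infty\lesssim t^s+\ell^{2\alpha}.$$

*Proof.* The map $\Phi^{-1}\circ(\Psi+e)$ is bounded in $C^{1+\alpha}$. Since $s\le1+\alpha$, the function $\bar f=f\circ(\Psi+e)$ is bounded in $C^s$. Let $p_0=\bar fJ_0$ if $\alpha\ge1$, and $p_0=\bar f$ otherwise. With $p_1=p-p_0$, (1) and (5) give
$$\|p_0\|_{C^s}\lesssim1,\qquad\|p_1\|_{\alpha,\ell}\lesssim\ell^{2\alpha}.$$

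Apply Bernstein's inequality to the derivatives of $q$ of order at most $\lceil s\rceil$, on a grid of polynomially small mesh. With the stated probability,
$$\|q-S_bp\|_{s,b}\lesssim\sqrt{\log n/(nb^d)}=b^s.$$
Write $r=r_0+r_1$, where
$$r_0=(p_0-S_bp_0)-(q-S_bp),\qquad r_1=p_1-S_bp_1.$$
Then $\|r_0\|_{s,b}\lesssim b^s$, so $\|r_0\|_{C^s}\lesssim1$. Also $\|r_1\|_{\alpha,\ell}\lesssim\ell^{2\alpha}$. The claims follow from (2), because $\ell\le b$, $\alpha\le s$ and $\delta\to0$. ∎

### A.2. A bias bound for products

**Lemma A.3.** *Let $u_0,\dots,u_m\in C^\alpha(\mathbb R^d)$, with $u_0$ supported in a fixed compact set. Let $\kappa$ be a fixed bounded, compactly supported function on $\mathbb R^{d'}$ whose moments of orders $1,\dots,2\lfloor\alpha\rfloor+1$ vanish. Let $A_j:\mathbb R^{d'}\to\mathbb R^d$ be linear maps of norm at most one. For $0<t\le\rho\le1$,*
$$\left|\iint\kappa(z)\prod_ju_j(x+tA_jz)\,dx\,dz-\int\kappa\int\prod_ju_j\right|\lesssim\Big(\frac t\rho\Big)^{2\alpha}\prod_j\|u_j\|_{\alpha,\rho}.$$

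*Proof.* Each error below is bounded by a constant times the volume of a fixed-radius neighborhood of $\operatorname{supp}u_0$. After dilation by $1/\rho$ this volume is $O(\rho^{-d})$, which cancels the Jacobian. We may thus take $\rho=1$ and $\|u_j\|_{C^\alpha}=1$.

Let $Tu=u-K_t*u$, where $K_t=t^{-d}K(\cdot/t)$. Write $u_j=v_j+w_j$ with $w_j=T^2u_j$. Then
$$\|w_j\|_\infty\lesssim t^\alpha,\qquad\|v_j\|_{C^\alpha}\lesssim1,\qquad\|\partial^iv_j\|_\infty\lesssim t^{-(i-\alpha)_+}.$$
For bounded shifts $y=(y_j)$, put $I_u(y)=\int\prod_ju_j(x+y_j)\,dx$, and define $I_v$ likewise.

Expand the product in $I_u$. Terms with at least two factors $w_j$ are $O(t^{2\alpha})$. After a translation, a term with exactly one has the form
$$\int (T^2u_j)\,F=\int (Tu_j)(TF),$$
where $F$ is bounded in $C^\alpha$. It is also $O(t^{2\alpha})$. Thus $I_u=I_v+O(t^{2\alpha})$ uniformly.

Let $k=\lfloor\alpha\rfloor+1$. A derivative of $I_v$ of order $2k$ is an integral of a product of derivatives of the $v_j$, of orders $i_j$ with $\sum_j i_j=2k$. If some $i_j$ exceeds $k$, integrate by parts $i_j-k$ times. In each resulting term all orders are at most $k$, and so
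$$\sum_j(i_j-\alpha)_+\le2k-2\alpha.$$
Indeed, this is immediate if at least two orders exceed $\alpha$, and otherwise the sum is at most $k-\alpha$.

The derivatives of $I_v$ of order $2k$ are therefore $O(t^{2\alpha-2k})$. Taylor's formula and the moment conditions give
$$\int\kappa(z)I_v\big((tA_jz)_j\big)\,dz=I_v(0)\int\kappa+O(t^{2\alpha}).$$
Replacing $I_v$ by $I_u$ on both sides finishes the proof. ∎

### A.3. Proof of Theorem 3.1

Condition on the first two parts and on the events of Lemmas A.1 and A.2.

**Scales.** We have $h_1^{2s}=\varepsilon_1$, $h_2^{2\alpha}\asymp\varepsilon_2$, and
$$\frac1{n^2h_1^d}=\frac1{n^3t_1^{2d}}=\varepsilon_1^2,\qquad\frac{\ell^{4\alpha}}{n^2h_2^d}=\frac{\ell^{4\alpha}}{n^3t_2^{2d}}\asymp\varepsilon_2^2.\tag{7}$$
With $\xi=\alpha/d$,
$$\gamma=\frac{4\xi(1+2\xi)}{1+4\xi}<2\xi+\frac{2\xi}{1+2\xi}<4\xi.$$
Since $s\ge\alpha$, we also have $b^{2s}\le(\log n/n)^{2\xi/(1+2\xi)}$. Together with $b^{4s}\lesssim\varepsilon_1$, this gives
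$$\ell^{4\alpha}+\ell^{2\alpha}\delta^2\lesssim\varepsilon_2,\qquad\delta^4\lesssim\varepsilon_1+\varepsilon_2.\tag{8}$$

**Expansion.** We use
$$p\log p=p\log q+r+\frac{r^2}{2q}-\frac{r^3}{6q^2}+O(\delta^4),\qquad p=\frac{p^2}q-\frac{p^2r}{q^2}+\frac{pr^2}{q^2}.$$
By (4), (6) and (8),
$$H(P)=\int\Big[p\log\frac{J_0}q-r-\frac{r^2}{2q}+\frac{r^3}{6q^2}+\frac{p^2Q}q-\frac{p^2Qr}{q^2}\Big]d\mu+O(\varepsilon_1+\varepsilon_2).\tag{9}$$
The first average in (3) is unbiased for the first term, and $\int r\,d\mu=1-\int q\,d\mu$. The four kernels estimate the remaining terms, in order.

**Bias of the density corrections.** Since $\mathbb E\nu_i=r\mu$, we apply the identities
$$2\bar rr-\bar r^2=r^2-(r-\bar r)^2,\qquad3\bar r^2r-2\bar r^3=r^3-(r-\bar r)^2(r+2\bar r)$$
with $\bar r=S_{h_1}r$ and $\bar r=S_{t_1}r$ respectively. By Lemma A.2, the two biases are $O(h_1^{2s}+\ell^{4\alpha})$ and $O(\delta t_1^{2s}+\ell^{4\alpha})$. As $n^{-s/d}\le\delta$,
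$$\delta t_1^{2s}\le\delta^2h_1^s\le h_1^{2s}+\delta^4.$$
Both biases are $O(\varepsilon_1+\varepsilon_2)$.

**Bias of the volume corrections.** Write
$$e(x+tz)-e(x)=t\sum_l z_l\int_0^1\partial_le(x+\theta tz)\,d\theta.$$
For a weight $w$, the mean $\mathbb E[w(x_1)\Delta^a_t]$ is then the sum over $j,k,l,l'$, and the integral over $(\theta,\theta')\in[0,1]^2$, of
$$\frac14\iint\partial_{jk}K(z)\,z_lz_{l'}\,(\chi_awpm_a\Gamma^{jk})(x)\,p(x+tz)\,\big\langle\Pi(x)\partial_le(x+\theta tz),\partial_{l'}e(x+\theta'tz)\big\rangle\,dx\,dz.$$
By integration by parts, $\kappa(z)=\partial_{jk}K(z)z_lz_{l'}$ has the vanishing moments required in Lemma A.3, and
$$\int\kappa=1_{\{j=l,\,k=l'\}}+1_{\{j=l',\,k=l\}}.$$
Extend the factors outside the chart by a fixed cutoff, and apply the lemma componentwise with $\rho=\ell$ and $w=1/q$. The two factors $\partial e$ have norm $O(\ell^\alpha)$ and the others have norm $O(1)$. Hence
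$$\mathbb E\psi_2=\int\frac{p^2Q}q\,d\mu+O(h_2^{2\alpha}).$$
For $\psi_3$, take $w=1/q^2$, the kernel $\kappa(z)K(z')$, and the additional factor $r(x+tz')$. This gives
$$\mathbb E\psi_3=\int\frac{p^2Qr}{q^2}\,d\mu+O(\delta t_2^{2\alpha}).$$
Here $\delta t_2^{2\alpha}\le\delta\ell^\alpha h_2^\alpha\le h_2^{2\alpha}+\ell^{2\alpha}\delta^2\lesssim\varepsilon_2$.

**Variance.** For a kernel $\phi$ of order $k$, Hoeffding's decomposition gives
$$\mathbb V(\mathbb U\phi)\lesssim\sum_{\emptyset\ne I\subset\{1,\dots,k\}}n^{-|I|}\,\mathbb E\big[(\mathbb E[\phi\mid x_i,\ i\in I])^2\big].$$
The measures $\nu_i$ have bounded total variation, and
$$|S_t\nu_i(x)|\lesssim1+t^{-d}1_{\{\mathrm{dist}(x,x_i)\le Ct\}}.$$
The same bound holds for $S_t^a\nu_i$ on the support of $\chi_a$. Integrating out an index of $\phi_k$ replaces $\nu_i$ by $r\mu$ and contributes a factor $O(\delta)$. At bandwidth $t$, the second moment belonging to $I$ is thus $O(\delta^{2(k-|I|)}t^{-d(|I|-1)})$.

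Since $e$ has Lipschitz constant $O(\ell^\alpha)$,
$$|\Delta_t^a|\lesssim\ell^{2\alpha}t^{-d}1_{\{\mathrm{dist}(x_1,x_2)\le Ct\}}.$$
The corresponding second moment for $\psi_k$ is therefore $O(\ell^{4\alpha}t^{-d(|I|-1)})$.

In both cases the summands are geometric in $|I|$, so the terms $|I|=1$ and $|I|=k$ dominate. By (7), all four variances are $O(\delta^2/n+\varepsilon_1^2+\varepsilon_2^2)$.

**Comparison with the oracle.** We have
$$\log J_0(x_i)-\log q(x_i)+\log f(\mathbf X_i)=\log\frac{p}{qJ_1}(x_i)=O(\delta).\tag{10}$$
The first average in (3) thus differs from the oracle average over the third part by a variable of variance $O(\delta^2/n)$. Combining this with (9) and the bounds above, the conditional $L^2$ distance between (3) and that oracle average is
$$O(\varepsilon_1+\varepsilon_2+\delta/\sqrt n).$$

The oracle average lies in $[-\log L,\log L]$, so truncation cannot increase this distance. The exceptional events add $O(n^{-2})$ to its square. Finally, $\delta\lesssim n^{-c}$ for some $c\in(0,1/2)$. Averaging over the three rotations proves the first assertion. The others follow from $\mathbb E\mathbf H^*=H(P)$ and $\mathbb V(\mathbf H^*)=V(P)/n$. ∎

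### A.4. Proof of Theorem 3.2

The assumptions give $\varepsilon=o(n^{-1/2})$, which is efficiency. Since $|\log f|\le\log L$, the Berry–Esseen theorem applies to $\mathbf H^*$ uniformly over $V(P)\ge v$. By (10) and Chebyshev's inequality, $\hat{\mathbf V}-V(P)\to0$ in probability, uniformly over $\mathcal P$. Slutsky's lemma, applied along any sequence of such laws, completes the proof. ∎

## APPENDIX B. PROOF OF THEOREM 3.3

Notation introduced in this appendix is local to it. We use the testing method of two priors [18, Section 2.7.4]. If the entropies under two priors are separated by order $\eta$ with probability tending to one, an estimator with error $o(\eta)$ gives a consistent test between them. No such test exists if the total variation distance between the sample laws stays below a constant less than one.

Embed $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ isometrically in $\mathbb R^{2d}$ as a product of circles, and call the embedding $\iota$.

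### B.1. The density terms

These are the classical constructions, as in [7], on $\iota(\mathbb T^d)$. Let $\varphi\ne0$ be smooth and supported inside the unit cube, with $\int\varphi=0$ and $|\varphi|\le1$.

The entropy of $1+t\varphi$ is strictly concave in $t$ and maximal at zero, so its derivative at $t=1/2$ is nonzero. The densities with $t=1/2$ and $t=1/2+cn^{-1/2}$ have $\chi^2$ divergence $O(c^2/n)$. Taking $c$ small gives $\mathcal R_n\gtrsim n^{-1/2}$.

Next divide the torus into cubes of side $\rho\sim cn^{-2/(4s+d)}$ with corners $y_j$. With independent random signs $\xi_j$, put
$$f_\xi=1+\rho^s\sum_j\xi_j\varphi((\cdot-y_j)/\rho).$$
These densities belong to the model, and their entropies lie below zero by order $\rho^{2s}$. Let $\xi'$ be an independent copy of $\xi$. The divergence of the mixture from the uniform sample law satisfies
$$1+\chi^2=\mathbb E\Big(1+\rho^{2s+d}\|\varphi\|_2^2\sum_j\xi_j\xi_j'\Big)^n\le\exp\big(n^2\rho^{4s+d}\|\varphi\|_2^4/2\big).$$
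Taking $c$ small gives $\mathcal R_n\gtrsim n^{-4s/(4s+d)}$.

If $\alpha\ge d/4$, then $\gamma>1/2$ and the proof is complete. From now on, $\alpha<d/4$.

### B.2. Two random manifolds

For $u:\mathbb T^d\to\mathbb R$, let $P_u$ be the uniform law on $\{(\iota(x),u(x)):x\in\mathbb T^d\}$. With $j(a)=\sqrt{1+|a|^2}$,
$$H(P_u)=\log\int j(\nabla u)\,dx .$$
If $\|u\|_{C^{1+\alpha}}\le1$ and $L$ is large, then $P_u\in\mathcal P$. Our two priors differ in their finest wrinkles. A common field of coarser wrinkles will hide this difference.

Put $\lambda=n^{-1/d}$, $h=n^{-\gamma/(2\alpha)}/\log n$ and $\omega=(\log n)^{-2}$. Since $0<\alpha<d/4$,
$$\lambda^2\le h\le\lambda,\qquad n^3h^{2d}\to0,\qquad n^2h^d\lambda^{4\alpha}\le n^2h^d(h/\lambda)^{4\alpha}\to0.\tag{11}$$

Let $R$ be the self-convolution of a smooth nonnegative radial function of unit $L^2$ norm, supported in the ball of radius $1/2$. Then $0\le R\le1$, and $R(z)=0$ for $|z|\ge1$. Also $\nabla^2R(0)=-c_0I$ with $c_0>0$, and $1-R(z)\asymp|z|^2$ for $|z|\le2$.

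Let $\mathcal S=\{2^{-i}\lambda:i\ge0\}\cap[h,\lambda]$. Take independent centered Gaussian fields $Z_\rho$, $\rho\in\mathcal S$, on the torus with covariances $R((x-y)/\rho)$. Take two further independent fields $Z$ and $Z'$ of the same form, with scales $h$ and $h/2$. Define
$$u=U+W,\qquad U=\omega\sum_{\rho\in\mathcal S}\rho^{1+\alpha}Z_\rho,\qquad W=\omega h^{1+\alpha}(Z\cos\theta+Z'\sin\theta).$$
Under prior $k=0$, set $\theta=0$. Under prior $k=1$, $\theta$ is a smooth function determined by $U$, which we now choose.

With probability $1-o(1)$, each of these Gaussian fields satisfies the standard supremum bound: a field of scale $\rho$ has $i$-th derivatives $O(\rho^{-i}\sqrt{\log n})$, up to a fixed large order. Let $\mathcal E$ be this event for the fields $Z_\rho$. On $\mathcal E$ we have $\|\nabla U\|_{i,h}\lesssim\lambda^\alpha$ for all orders $i$ used below.

Given $U$, the variance of $W(x)$ is constant in $x$. Hence $W(x)$ is independent of $\nabla W(x)$. The latter has covariance $\sigma^2\Sigma(\theta,h\nabla\theta)$, where
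$$\sigma^2=c_0\omega^2h^{2\alpha},\qquad\Sigma(\theta,v)=(1+3\sin^2\theta)I+vv^T/c_0 .$$
For a standard normal vector $\zeta$, put
$$m(a,\theta,v)=\mathbb E\,j(a+\sigma\Sigma^{1/2}\zeta),\qquad m_0(a)=m(a,0,0),\qquad F=\sigma^{-2}(m/m_0-1).$$
Gaussian interpolation gives
$$F=\frac1{2m_0(a)}\int_0^1\mathbb E\operatorname{tr}\Big[(\Sigma-I)\,\nabla^2j\big(a+\sigma(I+t(\Sigma-I))^{1/2}\zeta\big)\Big]dt .$$
Thus $F$ is smooth in $(\sigma,a,\theta,v)$, including at $\sigma=0$. It is even in $a$ and even in $v$. At $\sigma=0$ and $a=v=0$, it equals $\frac{3d}2\sin^2\theta$.

Set $\eta=\sigma^2F(0,\pi/4,0)$, so that
$$\eta\asymp n^{-\gamma}(\log n)^{-4-2\alpha}.$$
The implicit function theorem gives a solution $\Theta(a,v)$ of $F(a,\Theta,v)=\eta/\sigma^2$, with $\Theta(0,0)=\pi/4$. It is defined on a fixed neighborhood of the origin and is smooth uniformly in small $\sigma$. By evenness, $\Theta-\pi/4$ vanishes to second order at the origin and $\partial_v\Theta(a,0)=0$.

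On $\mathcal E$, iterate
$$\theta_0=\pi/4,\qquad\theta_{i+1}=\Theta(\nabla U,h\nabla\theta_i).$$
Induction in the norms $\|\cdot\|_{l,h}$, losing one derivative at each step, gives
$$\theta_i-\pi/4=O(\lambda^{2\alpha}),\qquad\theta_{i+1}-\theta_i=O(\lambda^{2\alpha(i+1)}).$$
For the second bound, note that $\partial_v\Theta$ has norm $O(\lambda^{2\alpha})$ along the segment between $h\nabla\theta_{i-1}$ and $h\nabla\theta_i$.

Take $\theta=\theta_i$ with $i=\lceil d/\alpha\rceil$ on $\mathcal E$, and $\theta=\pi/4$ off $\mathcal E$. On $\mathcal E$ we then have $\theta-\Theta(\nabla U,h\nabla\theta)=O(n^{-2})$. Under prior $k$, it follows that
$$\mathbb E\big[j(\nabla u(x))\mid U,W(x)\big]=(1+\eta)^km_0(\nabla U(x))+O(n^{-2})\quad\text{on }\mathcal E.\tag{12}$$

Under both priors, with probability $1-o(1)$,
$$\|u\|_{C^{1+\alpha}}\lesssim\omega(\log n)^{3/2}=o(1),\qquad\|\nabla u\|_\infty\lesssim\lambda^\alpha.\tag{13}$$
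Conditioning the priors on $P_u\in\mathcal P$ therefore changes them by $o(1)$ in total variation.

### B.3. The entropies are separated

We use $0\le j(a)-1\le|a|^2/2$. Given the coarse fields, on $\mathcal E$, the field $j(\nabla u)-1$ has dependence range $h$ and second moment $O(\lambda^{4\alpha})$. Unconditionally, $m_0(\nabla U)-1$ has dependence range $\lambda$ and the same moment bound. By (12) and Chebyshev's inequality, under prior $k$,
$$\int j(\nabla u)\,dx=(1+\eta)^k\,\mathbb E\,m_0(\nabla U(0))+O_P(\lambda^{2\alpha+d/2}).$$
Since $\gamma<1/2+2\alpha/d$, the remainder is $o_P(\eta)$. The entropies thus concentrate within $o_P(\eta)$ of two numbers that differ by $\log(1+\eta)$.

### B.4. The samples are indistinguishable

Draw $4n$ independent uniform points $x_i\in\mathbb T^d$. Under prior $k$, accept $x_i$ with probability
$$\frac{j(\nabla u(x_i))}{2(1+\eta)^k},$$
truncated to $[1/3,2/3]$. Let $B_i$ be the acceptance indicator. On (13) the truncation is inactive, so this is rejection sampling from $P_u$. At least $n$ points are accepted with probability $1-o(1)$. It suffices to show that the two laws of $(x_i,u(x_i),B_i)_{i\le4n}$ are at total variation distance $o(1)$.

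By (11), with probability $1-o(1)$ no $x_i$ has two other points within distance $2h$. On this event the points split into disjoint *close pairs*, at distance less than $h$, and *singletons*. The expected number of close pairs is $O(n^2h^d)$.

We condition on the $x_i$ and proceed in four steps. We use subadditivity of squared Hellinger distance over independent coordinates. We also use that a relative change $\epsilon$ in the variance of a centered normal variable costs $O(\epsilon^2)$ in squared Hellinger distance.

**Step 1: indicators in close pairs.** On (13), the acceptance probabilities are $1/2+O(\lambda^{2\alpha})$. Replace the indicators in close pairs by independent fair coins. The expected squared Hellinger cost is $O(n^2h^d\lambda^{4\alpha})=o(1)$.

**Step 2: indicators at singletons.** Given $U$ and all values $W(x_i)$, the gradients of $W$ at singletons are independent and have their one-point laws. Integrate them out. By (12), on $\mathcal E$ the singleton indicators are independent, with parameters
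$$m_0(\nabla U(x_i))/2+O(n^{-2})$$
under both priors. Truncation contributes an exponentially small error, because $\sigma$ is polynomially small. Replace these parameters by $\min\{m_0(\nabla U(x_i))/2,1\}$. The total variation cost is $o(1)$.

**Step 3: fine values in close pairs.** Let $\{x,y\}$ be a close pair and $z=x-y$. Put $R_1=R(z/h)$ and $R_2=R(2z/h)$. Given $U$, the correlation $\varrho$ of $W(x)$ and $W(y)$ satisfies
$$1-\varrho=1-\cos(\theta(x)-\theta(y))+(1-R_1)\cos\theta(x)\cos\theta(y)+(1-R_2)\sin\theta(x)\sin\theta(y).$$
Under prior 1, both $\theta-\pi/4$ and $h\nabla\theta$ are $O(\lambda^{2\alpha})$. With $\bar\varrho=(R_1+R_2)/2$, we have $1-\bar\varrho\asymp|z|^2/h^2$, and hence
$$1\pm\varrho=(1+O(\lambda^{2\alpha}))(1\pm\bar\varrho).$$
The sum and difference of $W(x)$ and $W(y)$ are independent, with variances proportional to $1\pm\varrho$. Replacing $\varrho$ by $\bar\varrho$ in all close pairs again has expected squared Hellinger cost $O(n^2h^d\lambda^{4\alpha})$.

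After these steps, the values of $W$ are independent of $U$. The two experiments differ only in the correlation of $W$ within each close pair, which is $R_1$ in one and $\bar\varrho$ in the other.

**Step 4: masking by the coarse field.** For a close pair $\pi$, let $\rho(\pi)$ be the largest $\rho\in\mathcal S$ such that all other points are at distance at least $\rho$ from $\pi$. It exists because $\min\mathcal S<2h$.

The values of $Z_{\rho(\pi)}$ on $\pi$ are independent of its values and gradients at all other points. Its gradients on $\pi$ no longer enter the experiment. The data are therefore a common function of the independent Gaussian vectors
$$\big(\omega\rho(\pi)^{1+\alpha}Z_{\rho(\pi)}+W\big)\big|_\pi$$
and of further variables that are independent of these vectors and have the same law in both experiments.

For the vector belonging to $\pi$, the sum and difference of the coordinates are independent. Each has variance $\gtrsim\omega^2\rho(\pi)^{2\alpha}|z|^2$. Between the experiments, each variance changes by $O(\omega^2h^{2\alpha}|z|^2)$. The squared Hellinger distance is thus at most a constant times
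$$\sum_\pi(h/\rho(\pi))^{4\alpha}.$$

If $\rho(\pi)=\rho<\lambda$, some other point lies within $2\rho$ of $\pi$. So for every $\rho\in\mathcal S$, the expected number of pairs with $\rho(\pi)=\rho$ is $O(n^2h^d(\rho/\lambda)^d)$. The expectation of the sum is at most a constant times
$$n^2h^d(h/\lambda)^{4\alpha}\sum_{\rho\in\mathcal S}(\rho/\lambda)^{d-4\alpha}.$$
This tends to zero by (11), since $d>4\alpha$.

The sample laws are therefore at total variation distance $o(1)$. Together with Section B.3, this gives $\mathcal R_n\gtrsim\eta$. ∎

## REFERENCES

[1] K. Sricharan, R. Raich, and A. O. Hero III, "Performance-driven entropic information fusion."

[2] K. Sricharan, R. Raich, and A. O. Hero III, "Empirical estimation of entropy functionals with confidence," arXiv:1012.4188.

[3] M. D. Penrose and J. E. Yukich, "Limit theory for point processes in manifolds," *Ann. Appl. Probab.*, vol. 23, pp. 2161–2211, 2013.

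[4] K. Sricharan, D. Wei, and A. O. Hero III, "Ensemble estimators for multivariate entropy estimation," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[5] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *Ann. Statist.*, vol. 47, 2019.

[6] B. Laurent, "Efficient estimation of integral functionals of a density," *Ann. Statist.*, vol. 24, pp. 659–681, 1996.

[7] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, pp. 11–29, 1995.

[8] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, vol. 24, pp. 485–507, 1996.

[9] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," arXiv:1711.02141.

[10] E. Aamari and C. Levrard, "Nonasymptotic rates for manifold, tangent space and curvature estimation," *Ann. Statist.*, vol. 47, 2019.

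[11] C. Berenfeld and M. Hoffmann, "Density estimation on an unknown submanifold," arXiv:1910.08477.

[12] V. Divol, "Measure estimation on manifolds: an optimal transport approach," arXiv:2102.07595.

[13] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.

[14] Y. Shen, C. Gao, D. Witten, and F. Han, "Optimal estimation of variance in nonparametric regression with random design," arXiv:1902.10822.

[15] E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang, "Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach," arXiv:2609.08783.

[16] E. Giné and R. Nickl, "A simple adaptive estimator of the integrated square of a density," *Bernoulli*, vol. 14, 2008.

[17] W. K. Newey, F. Hsieh, and J. M. Robins, "Twicing kernels and a small bias property of semiparametric estimators," *Econometrica*, vol. 72, 2004.

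[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
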